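# MINIMAX REGRET AGAINST AN ADVERSARIAL EXPERIMENT: A NEARLY LINEAR LOWER BOUND ON THE ALGEBRAIC DEGREE OF THE EQUILIBRIUM IN LARGE SAMPLES, AND UNSOLVABILITY BY RADICALS AT THREE SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of Che, Li and Luo, a decision-maker learns a uniformly distributed binary state from $n$ symmetric binary signals, Nature chooses their precision, and the payoff is quadratic regret. A recent paper encloses the value $V_n$ in rational brackets for $3\le n\le 8$. It leaves open a closed form for the equilibrium and the minimal polynomial of Nature's informative precision $\pi_n^*$. We prove lower bounds on any such description. For all sufficiently large $n$, the odds $\pi_n^*/(1-\pi_n^*)$ have Weil height $O(1/n)$. Hence $\pi_n^*$ and the field generated by the minimax rule have degree at least $n^{1-o(1)}$, even after all roots of unity are adjoined to $\mathbb Q$. For each fixed large $n$, mixtures on rational precisions with denominators at most $Q$ fall short of $V_n$ by at least a constant times $Q^{-4-\varepsilon}$, and the exponent $4$ is sharp. At $n=3$ the value has degree $10$ and Galois group $S_{10}$, so it cannot be expressed by radicals.

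## 1. Introduction

**The game.** A state $\theta\in\{0,1\}$ is drawn uniformly. Each of $n$ conditionally independent binary signals agrees with $\theta$ with probability $\pi\in[\frac12,1]$. A decision-maker (DM) who does not know $\pi$ fixes a rule $a\in[0,1]^{n+1}$, where $a_k$ is her belief that $\theta=1$ after $k$ high signals. Let $P_k(\pi)$ be the probability of that count and $q_k(\pi)$ the true posterior. The regret and the value are

$$R_n(a,\pi)=\sum_{k=0}^nP_k(\pi)\big(q_k(\pi)-a_k\big)^2,\qquad V_n=\min_a\max_{\pi}R_n(a,\pi).$$

A mixture $\sigma$ of precisions *guarantees* $G_n(\sigma)=\min_a\mathbb E_\sigma R_n(a,\pi)$, and it is *optimal* if $G_n(\sigma)=V_n$.

**The source, and what it leaves open.** Che, Li and Luo [2] introduced the game. They showed that Nature mixes $\frac12$ with $1$ for $n\le2$, and $\frac12$ with an interior precision $\pi_3^*$ for $n=3$. They solved a Gaussian limit game, and found a closed form for $n>3$ beyond their approach.

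Our source [1] proves brackets $L_n\le V_n\le U_n$ for $3\le n\le8$, each from one rational mixture and one rational rule. It also solves the game in which Nature may use only $\frac12$ and $1$; that solution lies in $\mathbb Q(\sqrt2)$ for every $n$. Its Section 6 notes that an exact certificate would need algebraic data, and that it has neither a closed form nor a minimal polynomial for the interior atom. We ask how complicated those data must be.

**What is proved here.** For all sufficiently large $n$, the optimal mixture is unique and has two atoms, $\frac12$ and $\pi_n^*$ (Lemma 2.1). Write $\mathbb Q^{\rm ab}$ for the field generated by all roots of unity.

(i) *Three signals* (Theorem 3.1). The number $(2\pi_3^*-1)^2$ is a root of an explicit polynomial of degree $10$ with Galois group $S_{10}$, and $V_3$ generates the same field. The first bracket of [1] therefore cannot be replaced by a formula in radicals.

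(ii) *Small height* (Theorem 4.1). For all sufficiently large $n$, the odds $\pi_n^*/(1-\pi_n^*)$ have absolute logarithmic height at most $C/n$, with $C$ absolute.

(iii) *Large degree* (Theorem 5.1). For an absolute $c>0$ and all sufficiently large $n$,

$$[\mathbb Q(\pi_n^*):\mathbb Q]\ge cn\Big(\frac{\log\log n}{\log n}\Big)^{3},\qquad[\mathbb Q^{\rm ab}(\pi_n^*):\mathbb Q^{\rm ab}]\ge cn\Big(\frac{\log\log n}{\log n}\Big)^{13}.$$

The field generated by the minimax rule obeys the same bounds, up to a factor $4$.

(iv) *The limit of rational lower bounds* (Theorem 5.3). Fix a sufficiently large $n$. A mixture of rational precisions with denominators at most $Q$ guarantees at most $V_n-c(n,\varepsilon)Q^{-4-\varepsilon}$, however many atoms it has. A loss of $O_n(Q^{-4})$ is attained for infinitely many $Q$.

**What is new, and what is borrowed.** The main results are (ii) and (iii). We know of no earlier lower bound on the degree of this equilibrium for any $n\ge3$. Lemma 2.1 is only a tool: it transfers the two-peak shape found in the limit game [2, Theorems 2 and 3] to large finite $n$.

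Galois obstructions to exact optimisation are familiar from Bajaj [3], and (i) is a computation of that kind. The closest work on games is by Orzech and Rinard [4, 5], who produce many-player games whose unique equilibria are unsolvable by radicals and have large degree. They are free to choose the payoffs. Here the payoffs are given, and the task is to show that one particular real solution does not lie on a small factor of the elimination polynomial. Counting complex solutions cannot show this.

**Method.** Let $x$ be the odds of Nature's informative precision. The oracle's risk has simple poles where $x^s=-1$, and Nature's first-order condition has double poles there. The equilibrium equations leave nothing to cancel a double pole unless $x$ is also close to a root of unity of order at most $n$. Up to controlled errors, this holds for every absolute value, complex or $p$-adic. So $x$ is seldom close to roots of unity of order $2s$ with $n/2<s\le n$ and $s\equiv n\pmod 2$, and the product formula forces its height to be small.

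The place-by-place comparison of poles is in the spirit of Runge's method (see [6]). The separation of primitive factors follows the theory of primitive divisors [7]. Playing a height bound against Dobrowolski's theorem is a known device for lacunary polynomials [8].

## 2. Preliminaries

**2.1. The minimax rule.** The regret is continuous, and convex in $a$. By the minimax theorem there are a minimax rule $a^*$ and an optimal mixture $\sigma$. For every such pair, $a^*$ is a best reply to $\sigma$, and $\sigma$ is carried by the maximisers of $R_n(a^*,\cdot)$.

No rule has zero regret at both $\frac12$ and $1$, so $V_n>0$. Point masses guarantee $0$, so $\sigma$ is not a point mass. Thus $f(k)=\int\pi^k(1-\pi)^{n-k}\,d\sigma$ is positive, and the only best reply to $\sigma$ is

$$a_k^*=\frac{f(k)}{f(k)+f(n-k)}.$$

In particular the minimax rule is unique.

Index the counts by $s=2k-n$ and put $b_s=2a_k^*-1$. The sequence $F(s)=\log f(\frac{n+s}2)$ is nondecreasing, and it is convex by Cauchy–Schwarz. Hence $b_s$ is odd and nondecreasing in $s$. For $0<s'\le s$, the log-odds $\ell_s=\log\frac{1+b_s}{1-b_s}=F(s)-F(-s)$ satisfy

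$$\ell_s\ \ge\ F(s)-F(-s')\ \ge\ \frac{s+s'}{2s'}\,\ell_{s'}.\tag{1}$$

**2.2. Two atoms in large samples.**

**Lemma 2.1.** *For all sufficiently large $n$, the function $R_n(a^*,\cdot)$ has exactly two maximisers, $\frac12$ and a point $\pi_n^*\in(\frac12,1)$. Its second derivative at $\pi_n^*$ is negative. The optimal mixture is unique, equal to $(1-w_n^*)\delta_{1/2}+w_n^*\delta_{\pi_n^*}$ with $0<w_n^*<1$. The numbers $\pi_n^*$ and $w_n^*$ are algebraic.*

*Proof.* It is enough to show that every subsequence has a further subsequence along which the claims eventually hold.

Put $B_n(s/\sqrt n)=b_s$, interpolate linearly, and extend by constants. By Helly's theorem we may assume that $B_n$ converges pointwise to an odd nondecreasing function $B$. We may also assume $4V_n\to v_\infty$. The rule with $2a_k-1=\frac12\operatorname{sgn}s$ shows that $v_\infty\le\frac14$.

Write $\pi/(1-\pi)=e^{2\tau/\sqrt n}$, and let $X_n$ be a sum of $n$ independent fair signs divided by $\sqrt n$. Expanding the square in the regret gives $4R_n(a^*,\pi)=r_n(\tau)=\mathcal E_n(\tau)-m_n(\tau)$, where

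$$\mathcal E_n(\tau)=\frac{\mathbb E\big[e^{\tau X_n}(1-B_n(X_n))^2\big]}{\cosh^n(\tau/\sqrt n)},\qquad m_n(\tau)=\frac{\mathbb E\operatorname{sech}(\tau X_n)}{\cosh^n(\tau/\sqrt n)}.$$

Let $Z$ be standard normal, with density $\varphi$. We have $\mathbb Ee^{\lambda X_n}\le e^{\lambda^2/2}$, and $B_n(y_n)\to B(y)$ whenever $y_n$ tends to a continuity point $y$ of $B$. By the central limit theorem, the two functions converge pointwise to

$$\mathcal E(\tau)=\mathbb E(1-B(Z+\tau))^2,\qquad m(\tau)=e^{-\tau^2/2}\,\mathbb E\operatorname{sech}(\tau Z).$$

The same moment bound shows that their derivatives of each order are bounded on compact sets, uniformly in $n$. So the convergence is locally uniform with all derivatives. The limit $r=\mathcal E-m$ satisfies $r\le v_\infty$.

*The maximisers are bounded.* If $B\equiv0$, then $r(\tau)\to1$ as $\tau\to\infty$, which is impossible. So $B$ is positive somewhere, and (1) gives $B(+\infty)=1$. Thus $\mathcal E(\tau)\to0$, while $v_\infty\ge r(0)=\mathbb EB(Z)^2>0$. Choose $T$ with $\mathcal E(T)<v_\infty$.

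Each $\mathcal E_n$ is nonincreasing, being the mean of a nonincreasing function of a $\mathrm{Bin}(n,\pi)$ count. Hence $r_n\le\mathcal E_n(T)<4V_n$ on $[T,\infty]$ for large $n$.

*There is at most one positive maximiser.* Integration by parts and $\operatorname{sech}-\operatorname{sech}''=2\operatorname{sech}^3$ give

$$e^{\tau^2/2}r'(\tau)=2\tau\,\mathbb E\operatorname{sech}^3(\tau Z)-\int e^{\tau y}\,\mu(dy),\qquad\mu=-\varphi\,d\big[(1-B)^2\big]\ge0 .\tag{2}$$

The measure $\mu$ has mass off the origin, since otherwise $B=\operatorname{sgn}$ and $r(0)=1$. So the integral has positive second derivative.

Euler's product has the form $\cosh y=\prod_j(1+\gamma_jy^2)$ with summable $\gamma_j>0$. It gives $\operatorname{sech}^3y=\mathbb Ee^{-\Theta y^2/2}$, where $\Theta$ is a sum of independent gamma variables. The first term of (2) is therefore $2\,\mathbb E\big[\tau(1+\Theta\tau^2)^{-1/2}\big]$, which is concave for $\tau\ge0$.

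Consequently $\psi_n(\tau)=e^{\tau^2/2}r_n'(\tau)$ satisfies $\psi_n''<0$ on $[0,T]$ for large $n$. Let $\tau_1>0$ maximise $r_n$. Then $\psi_n(\tau_1)=0$, and $\psi_n\ge0$ somewhere in $(0,\tau_1)$ by the mean value theorem. It follows that $\psi_n'(\tau_1)<0$ and $\psi_n<0$ on $(\tau_1,T]$. So $r_n''(\tau_1)<0$ and no maximiser exceeds $\tau_1$.

*Conclusion.* An optimal mixture is not a point mass, so it charges both $\tau=0$ and the unique positive maximiser. Its weight is determined by $a^*$, because the posterior at any $s>0$ is strictly increasing in that weight. Finally, $\pi_n^*$ and $w_n^*$ are each defined by a first-order formula over the reals with rational coefficients. They are algebraic by the Tarski–Seidenberg theorem. □

**2.3. The equilibrium equations.** Let $I=\{s:1\le s\le n,\ s\equiv n\bmod2\}$ and $c_s=\binom n{(n+s)/2}$. Put

$$x=\frac\pi{1-\pi},\quad z=\sqrt x,\quad\alpha_s=z^s+z^{-s},\quad\beta_s=z^s-z^{-s},\quad M=(z+z^{-1})^n .$$

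The counts with indices $\pm s$ have total probability $c_s\alpha_s/M$, and $2q_k-1=\beta_s/\alpha_s$ at index $s$. Thus

$$4M\,R_n(a^*,\pi)=\sum_{s\in I}c_s\Big(\frac{\beta_s^2}{\alpha_s}-2\beta_sb_s+\alpha_sb_s^2\Big).\tag{3}$$

Now take $n$ as in Lemma 2.1, $\pi=\pi_n^*$ and $w=w_n^*$. Define

$$v=4V_n,\quad t=2^{1-n}M\,\frac{1-w}w,\quad N=M+2^{n-1}t,\quad\dot M=n(z-z^{-1})(z+z^{-1})^{n-1}.$$

**Lemma 2.2.** *We have $b_s=\beta_s/(\alpha_s+t)$ for $s\in I$, and*

$$\sum_{s\in I}c_sb_s^2=2^{n-1}v,\tag{4}$$

$$\sum_{s\in I}c_s\Big(\frac{\beta_s^2}{\alpha_s}-\beta_sb_s\Big)=Nv,\tag{5}$$

$$\sum_{s\in I}sc_s\Big(\frac{4\beta_s}{\alpha_s^2}+\beta_s(1+b_s^2)-2\alpha_sb_s\Big)=\dot Mv.\tag{6}$$

*Proof.* The formula for $b_s$ is Bayes' rule, and (4) is (3) at precision $\frac12$. Adding $t$ times (4) to (3) at $\pi_n^*$ gives (5). For (6), apply $z\,\partial_z$ to (3) with the rule fixed. Then use $\beta_s^2=\alpha_s^2-4$ and the vanishing of $\partial_\pi R_n(a^*,\cdot)$ at $\pi_n^*$. □

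**2.4. Heights.** Let $\mathbb K$ be a number field. For a place $\nu$, let $|\cdot|_\nu$ extend the usual real or $p$-adic absolute value of $\mathbb Q$, and put $d_\nu=[\mathbb K_\nu:\mathbb Q_\nu]/[\mathbb K:\mathbb Q]$. The archimedean weights sum to $1$. For $\xi\ne0$ write

$$\lambda_\nu(\xi)=\log^+|\xi|_\nu^{-1},\qquad\|\xi\|_\nu=\max(|\xi|_\nu,|\xi|_\nu^{-1}).$$

By the product formula, the height is

$$h(\xi)=\sum_\nu d_\nu\log^+|\xi|_\nu=\sum_\nu d_\nu\lambda_\nu(\xi)=\tfrac12\sum_\nu d_\nu\log\|\xi\|_\nu .$$

We use $h(\xi^k)=|k|h(\xi)$, $h(\xi\eta)\le h(\xi)+h(\eta)$ and $h(\xi+\eta)\le h(\xi)+h(\eta)+\log2$; see [6].

There is an absolute $c>0$ such that every nonzero algebraic $\xi$ that is not a root of unity satisfies

$$h(\xi)\ge\frac cD\Big(\frac{\log\log3D}{\log3D}\Big)^3,\qquad h(\xi)\ge\frac c{D'}\Big(\frac{\log\log5D'}{\log2D'}\Big)^{13}.\tag{7}$$

Here $D$ and $D'$ are the degrees of $\xi$ over $\mathbb Q$ and $\mathbb Q^{\rm ab}$. The first bound is due to Dobrowolski [9], and the second to Amoroso and Zannier [10].

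## 3. Three signals: no formula in radicals

By [2, Theorem 1(ii)], at $n=3$ Nature's equilibrium strategy mixes $\frac12$ with some $\pi_3^*\in(\frac12,1)$.

**Theorem 3.1.** *The number $(2\pi_3^*-1)^2$ is a root of*

$$\begin{aligned}\Psi(u)={}&2646u^{10}+12789u^9+22281u^8+11676u^7-7288u^6-7330u^5\\&-3066u^4+412u^3+522u^2+117u+9 .\end{aligned}$$

*This polynomial is irreducible over $\mathbb Q$, with Galois group $S_{10}$. The value $V_3$ generates the same field as that root, and $\pi_3^*$ has degree $20$. Neither $V_3$ nor $\pi_3^*$ is expressible by radicals.*

*Proof. Elimination.* Put $d=2\pi-1$, $u=d^2$ and $g(u)=4(3+3u-2u^2)/(1+3u)$. Then

$$16R_3(a^*,\pi)=(1+3u)b_3^2+3(1-u)b_1^2-2d\big[(3+u)b_3+3(1-u)b_1\big]+u\,g(u).$$

At $\pi=\pi_3^*$ write $b_s=d\,y_s$. Nature's indifference and first-order conditions become

$$3u(y_3^2-y_1^2)-2(3+u)y_3-6(1-u)y_1+g=0,\tag{8}$$

$$3u(y_3^2-y_1^2)-3(1+u)y_3-3(1-3u)y_1+g+ug'=0 .$$

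Their difference is $(3-u)y_3+3(1+u)y_1=8u(3u^2+2u+3)/(1+3u)^2$. So for some real $\xi$,

$$y_3=\frac{8u+6(1+u)\xi}{(1+3u)^2},\qquad y_1=\frac{8u^2-2(3-u)\xi}{(1+3u)^2}.\tag{9}$$

If $w$ is Nature's weight on $\pi_3^*$, Bayes' rule gives $y_3=w(3+u)/(1+3wu)$ and $y_1=w(1-u)/(1-wu)$. Eliminating $w$,

$$(3+u)y_1-(1-u)y_3-4uy_1y_3=0.\tag{10}$$

Substitute (9) into (10) and (8), and multiply by $(1+3u)^4/8$ and $(1+3u)^4/12$ respectively:

$$6u(1+u)(3-u)\xi^2-(15u^4+26u^3+2u^2+18u+3)\xi+u(9u^4+10u^3+16u^2-2u-1)=0,$$

$$8u^2(3+u)\xi^2-8u(1+u)^3\xi+(2u^5-15u^4+6u^2+6u+1)=0 .$$

The $2\times2$ minors of the coefficient matrix of these quadratics, on columns $(1,3)$, $(1,2)$ and $(2,3)$, are $2uD_1$, $8u^2D_2$ and $D_3$, where

$$\begin{aligned}D_1&=9+60u+99u^2+46u^3-337u^4-256u^5-91u^6-42u^7,\\D_2&=-9-9u-60u^2+44u^3+77u^4+21u^5,\\D_3&=-3-36u-136u^2-186u^3-82u^4+426u^5+584u^6+970u^7+469u^8+42u^9 .\end{aligned}$$

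The resultant is

$$4u^2(D_1^2-2D_2D_3)=4u^2(1-u)(7u^2+6u+3)\Psi(u).$$

Since $0<u<1$, we get $\Psi(u)=0$. Eliminating $\xi^2$ also gives $4uD_2\,\xi=-D_1$.

*Irreducibility.* We have the following factorisations into irreducibles (see Section 7):

$$\Psi\equiv(u+1)(u+3)(u^8+3u^6+4u^5+2u^4+3u^2+3)\pmod5,$$

$$\Psi\equiv-(u^6+u^5+u^3+3u^2+2u+5)\pmod7 .$$

By the first, a reducible $\Psi$ would have a factor of degree at most $2$. By the second, the six $7$-adically integral roots have degree $6$ over $\mathbb Q_7$.

The coefficients of $u^6,\dots,u^{10}$ have $7$-adic valuations $0,1,1,2,2$. So each of the other four roots has valuation $-\frac12$, and the residue of $7u^2$ is a root of $5T^2+5T+6$. This quadratic is irreducible over $\mathbb F_7$. Such a root thus has ramification index and residue degree at least $2$, and degree at least $4$ over $\mathbb Q_7$. Hence $\Psi$ is irreducible.

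*The Galois group.* The factorisation modulo $5$ supplies an $8$-cycle. The coefficients of $\Psi(1+y)$, in increasing degree, have $2$-adic valuations

$$15,\ 14,\ 12,\ 8,\ 6,\ 4,\ 3,\ 3,\ 2,\ 0,\ 1 .$$

The Newton polygon has vertices $(0,15),(3,8),(5,4),(9,0),(10,1)$. Its last three sides have integer slopes and the separable residual polynomials $1+T+T^2$, $1+T+T^4$ and $1+T$. Inertia at $2$ therefore fixes the corresponding seven roots. It is transitive on the other three, for which $y$ has valuation $\frac73$. So the Galois group contains a $3$-cycle.

A $3$-cycle preserves no partition of ten points into pairs, and an $8$-cycle preserves no partition into two sets of five. The group is thus primitive. By Jordan's theorem, a primitive group with a $3$-cycle contains the alternating group. As an $8$-cycle is odd, the group is $S_{10}$.

*The value.* Since $u$ has degree $10$, we have $D_2(u)\ne0$. So $\xi$, $y_1$ and $y_3$ lie in $\mathbb Q(u)$, as does

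$$V_3=u\,(y_3^2+3y_1^2)/16 .$$

Now $\Psi(-1)=-2560<0<\Psi(0)$, so $\mathbb Q(u)$ has a real embedding in which $u$ is negative. That embedding sends $V_3>0$ to a nonpositive number. Therefore $V_3\notin\mathbb Q$, and primitivity gives $\mathbb Q(V_3)=\mathbb Q(u)$.

The same embedding shows that $u$ is not a square in $\mathbb Q(u)$, so $\pi_3^*=(1+\sqrt u)/2$ has degree $20$. The last claim holds because $S_{10}$ is not solvable. □

## 4. The height of Nature's informative atom

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all sufficiently large $n$,*

$$h\Big(\frac{\pi_n^*}{1-\pi_n^*}\Big)\le\frac Cn .$$

We keep the notation of Lemma 2.2 and work in $\mathbb K=\mathbb Q(z,w)$. In the given real embedding, $x>1$, $N>0$ and $b_s>0$ for $s\in I$. In particular $x$ is not a root of unity. Throughout this section, $C$ and all implied constants are absolute, and

$$\Omega=n\,(1+h(x)).$$

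**4.1. One place at a time.** Let $\Lambda=\operatorname{lcm}(1,\dots,n)$. Every $\binom nk$ divides $\Lambda$, and $\log\Lambda=O(n)$ by Chebyshev's bound. Define

$$E_\nu=\|2^n\Lambda\|_\nu\,\|x\|_\nu^n,\qquad W_\nu=E_\nu\|N\|_\nu,\qquad\Delta_\nu=\max\Big(1,\max_{1\le r\le n}|x^r-1|_\nu^{-1}\Big).$$

Then $\sum_\nu d_\nu\log E_\nu=O(\Omega)$.

**Lemma 4.2** (no cancellation of poles). *At every place $\nu$ and for every $s\in I$,*

$$\log^+|b_s|_\nu\le C\log(W_\nu\Delta_\nu),\qquad\lambda_\nu(x^s+1)\le C\log(W_\nu\Delta_\nu).$$

*Proof.* Drop $\nu$ from the notation, and write $X\preceq Y$ for $X\le(W\Delta)^CY$. The absolute value of a sum of $O(n)$ terms is $\preceq$ that of its largest term. At a finite place this is the ultrametric inequality, and at an archimedean place it follows from $E\ge2^n$.

The numbers $\|2\|$, $\|2^{n-1}\|$, $\|s\|$, $\|c_s\|$, $|\alpha_s|$, $|\beta_s|$ and $|\dot M|$ are all at most $E^C$. For $s>s'$ in $I$,

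$$\alpha_s-\alpha_{s'}=z^{-s}\big(x^{(s+s')/2}-1\big)\big(x^{(s-s')/2}-1\big).\tag{11}$$

Also $\beta_s=z^{-s}(x^s-1)$. Hence $|\alpha_s-\alpha_{s'}|^{-1}$, $|\beta_s|^{-1}$ and $|N|^{-1}$ are all $\preceq1$.

Let $i\in I$ minimise $|\alpha_s+t|$, and let $j\in I$ minimise $|\alpha_s|$. By the triangle inequality,

$$|\alpha_s-\alpha_i|\le E\,|\alpha_s+t|,\qquad|\alpha_s-\alpha_j|\le E\,|\alpha_s|.\tag{12}$$

So $|b_s|\preceq1$ for $s\ne i$, and $|\alpha_s|^{-1}\preceq1$ for $s\ne j$. It remains to bound

$$A=\max(1,|\alpha_j|^{-1}),\qquad B=\max(1,|b_i|).$$

Equation (5) gives $|v|\preceq\max(A,B)$. Isolating $c_ib_i^2$ in (4) gives

$$B^2\preceq\max(1,|v|)\preceq\max(A,B).$$

If $B\ge A$, this says $B\preceq1$. So in either case $B^2\preceq A$ and $|v|\preceq A$. Now isolate $4jc_j\beta_j/\alpha_j^2$ in (6):

$$A^2\preceq\max(B^2,|v|)\preceq A .$$

Thus $A\preceq1$, and then $B\preceq1$. Finally, $x^s+1=z^s\alpha_s$. □

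The factor $\|N\|_\nu$ involves Nature's weight, whose height has not yet been bounded. It is needed for only one belief at each place, whereas a large height of $N$ would raise the height of every belief.

**Lemma 4.3.** *For large $n$, $h(N)=O(\Omega)$. Hence $\sum_\nu d_\nu\log W_\nu=O(\Omega)$.*

*Proof.* Fix $\nu$ and take $i$ as above. For $s\ne i$, (11) and (12) give

$$\log^+|b_s|_\nu\le C\log E_\nu+\lambda_\nu\big(x^{(s+i)/2}-1\big)+\lambda_\nu\big(x^{|s-i|/2}-1\big).$$

As $s$ varies, each exponent in $\{1,\dots,n\}$ occurs at most three times. For $s=i$, use Lemma 4.2 and $\log\Delta_\nu\le\sum_{r\le n}\lambda_\nu(x^r-1)$. Altogether,

$$\sum_{s\in I}\log^+|b_s|_\nu\le Cn\log E_\nu+C\sum_{r=1}^n\lambda_\nu(x^r-1)+C\log\|N\|_\nu .$$

Summing over the places yields $\sum_{s\in I}h(b_s)\le Cn\Omega+Ch(N)$.

On the other hand, $N=M+2^{n-1}(\beta_s/b_s-\alpha_s)$, so $h(N)\le h(b_s)+C\Omega$ for every $s\in I$. Since $|I|\ge n/2$,

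$$\tfrac n2\,h(N)\le Cn\Omega+Ch(N).$$

This proves the claim for large $n$. □

**4.2. Proximity to roots of unity.** Let $\Phi_m$ be the $m$-th cyclotomic polynomial. For $1\le r\le n$ define $\rho_r=\sum_\nu d_\nu\rho_{r,\nu}\ge0$, where

$$\rho_{r,\nu}=\begin{cases}\lambda_\nu(\Phi_{2r}(x)),&\nu\text{ finite},\\[2pt]\displaystyle\sum_{\zeta\text{ of order }2r}\log^+\frac1{n|x-\zeta|},&\nu\text{ archimedean}.\end{cases}$$

In the second line, $x$ is viewed in $\mathbb C$ through an embedding belonging to $\nu$. We shall use that an arc of the unit circle covering a fraction $\vartheta\le\frac12$ of a full turn has a chord of length at least $4\vartheta$.

**Lemma 4.4.** *Put $\Sigma_r=\sum_{j\mid r,\ j\text{ odd}}\rho_{r/j}$.*

(a) *For $1\le r\le n$, $\ \Sigma_r\le r\,h(x)+2\log2$.*

(b) *For $n/2<r\le n$, $\ \Sigma_r\ge r\,h(x)-4\log2$.*

*Proof.* We have $X^r+1=\prod_{j\mid r,\ j\text{ odd}}\Phi_{2r/j}(X)$. At a finite place the factors $\Phi_{2r/j}(x)$ are either all integral or all nonintegral. So the local term of $\Sigma_r$ there is exactly $\lambda_\nu(x^r+1)$.

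At an archimedean place, distinct roots of $X^r+1$ are at least $4/n$ apart. The local term is therefore $\log^+(1/(n\delta))$, where $\delta$ is the distance from $x$ to the nearest root. If $\delta\le1/n$, then $|x^r+1|\le(1+\delta)^r-1\le2n\delta$. So the local term is at most $\lambda_\nu(x^r+1)+\log2$.

Conversely, suppose $r>n/2$ and $|x^r+1|\le\frac12$. Then $x=\zeta\exp\big(r^{-1}\log(-x^r)\big)$, with $\zeta^r=-1$ and the principal logarithm. This gives $\delta\le4|x^r+1|/r\le8|x^r+1|/n$. So for $r>n/2$ the local term is at least $\lambda_\nu(x^r+1)-\log8$, a bound that is trivial when $|x^r+1|>\frac12$.

Sum over the places and use $|h(x^r+1)-r\,h(x)|\le\log2$. □

**Lemma 4.5.** *Let $S=\{s\in I:s>n/2\}$. For large $n$, $\sum_{s\in S}\rho_s=O(\Omega)$.*

*Proof.* By Lemma 4.3, it suffices to show that $\sum_{s\in S}\rho_{s,\nu}\le C\log W_\nu$ at each place.

*Finite places.* Let $\nu$ lie over $p$, and suppose $\rho_{s,\nu}>0$. Then $x$ is integral at $\nu$, and the order of its residue is the prime-to-$p$ part of $2s$. The ratio of two members of $S$ lies strictly between $\frac12$ and $2$, so at most one $s\in S$ has this property.

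For $1\le r\le n$, the integer $e=\gcd(r,2s)$ is a proper divisor of $2s$. The ideal $(\Phi_{2s},X^r-1)$ of $\mathbb Z[X]$ contains $X^e-1$ and $(X^{2s}-1)/(X^e-1)$, and hence the integer $2s/e$. Therefore

$$\max\big(|\Phi_{2s}(x)|_\nu,\ |x^r-1|_\nu\big)\ge|2s|_\nu\ge E_\nu^{-1}.$$

So either $\rho_{s,\nu}\le\log E_\nu$, or $\Delta_\nu\le E_\nu$. In the second case, Lemma 4.2 gives $\rho_{s,\nu}\le\lambda_\nu(x^s+1)\le C\log W_\nu$.

*Archimedean places.* Here $n\le C\log W_\nu$. Consider all roots of unity of order $2s$ with $s\in S$, and list their distances from $x$ as $\delta_0\le\delta_1\le\cdots$. These roots are spaced at least $1/(2n^2)$ of a turn apart. Thus $\delta_j\ge j/n^2$ whenever $\delta_j<1/n$, and

$$\sum_{j\ge1}\log^+\frac1{n\delta_j}\le\sum_{j=1}^n\log\frac nj\le n .$$

If $\delta_0\ge1/(2n^2)$, the remaining term is at most $\log2n$. Otherwise let $\zeta$, of order $2s$, be the nearest root. For $1\le r\le n<2s$,

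$$|\zeta^r-1|\ge\frac2n,\qquad|x^r-\zeta^r|\le2n\delta_0<\frac1n .$$

So $\Delta_\nu\le n\le W_\nu$ and $|x^s+1|\le2n\delta_0$. Lemma 4.2 now gives

$$\log\frac1{n\delta_0}\le\lambda_\nu(x^s+1)+\log2\le C\log W_\nu .\qquad\square$$

**4.3. Proof of Theorem 4.1.** Write $h=h(x)$ and $T=\sum_{s\in S}s=\frac3{16}n^2+O(n)$. Lemmas 4.4(b) and 4.5 give

$$Th\ \le\ O(\Omega)+\sum_{\substack{j\ge3\\j\text{ odd}}}\ \sum_{\substack{s\in S\\j\mid s}}\rho_{s/j}.\tag{13}$$

We split the double sum at $j=48$.

For odd $j\le48$ we have $\sum_{s\in S,\ j\mid s}s/j=T/j^2+O(n)$. Lemma 4.4(a) gives $\rho_r\le rh+2\log2$, and $\sum_{j\ge3\text{ odd}}j^{-2}<\frac14$. So these $j$ contribute at most $\frac14Th+O(\Omega)$.

For $j>48$, the quotient $r=s/j$ is at most $Y=n/48$, and each $r$ arises from at most $n/r$ pairs $(s,j)$. Sum Lemma 4.4(a) over $r\le Y$. In that sum $\rho_r$ appears once for each odd integer up to $Y/r$, hence at least $Y/(3r)$ times. Therefore

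$$\sum_{r\le Y}\frac{\rho_r}r\le3Yh+6\log2 .$$

So these $j$ contribute at most $\frac1{16}n^2h+O(n)$.

Substituting both bounds into (13) leaves

$$\tfrac5{64}\,n^2h\le Cn(1+h).$$

For large $n$ this gives $h=O(1/n)$. □

## 5. How far the certificates can go

**Theorem 5.1** (degree). *There is an absolute $c>0$ such that, for all sufficiently large $n$,*

$$[\mathbb Q(\pi_n^*):\mathbb Q]\ge cn\Big(\frac{\log\log n}{\log n}\Big)^{3},\qquad[\mathbb Q^{\rm ab}(\pi_n^*):\mathbb Q^{\rm ab}]\ge cn\Big(\frac{\log\log n}{\log n}\Big)^{13}.$$

*Over either base field, the coordinates of the minimax rule generate an extension of degree at least one quarter of the corresponding bound.*

*Proof.* The numbers $x$ and $\pi_n^*$ generate the same field, and $x$ is not a root of unity. A degree above $n$ satisfies the claim. For a degree at most $n$, the logarithmic ratio in (7) is at least a constant times $\log\log n/\log n$, and Theorem 4.1 gives the bound.

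For the rule, let $s\in\{1,2\}$ be the least element of $I$. By Lemma 2.2,

$$\frac{\beta_{s+2}}{b_{s+2}}-\alpha_{s+2}=\frac{\beta_s}{b_s}-\alpha_s .$$

After multiplication by $z^{s+2}$, this is a polynomial equation for $x$ over $\mathbb Q(b_s,b_{s+2})$. Its degree is $s+2\le4$, with leading coefficient $1/b_{s+2}-1>0$. □

The optimal mixture and the minimax rule are unique. So for large $n$, making either half of a bracket of the kind in [1] exact requires data of degree at least $n^{1-o(1)}$. The field $\mathbb Q^{\rm ab}$ contains all square roots of rationals, and the sines and cosines of all rational fractions of a turn. Even with these available, any expression of $\pi_n^*$ by radicals must use roots whose indices multiply to at least $n^{1-o(1)}$.

**Corollary 5.2** (conjugates). *As $n\to\infty$, the uniform measure on the Galois conjugates of $\pi_n^*$ converges weakly to the Cauchy law with centre $\frac12$ and scale $\frac12$ on the line $\operatorname{Re}\pi=\frac12$.*

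*Proof.* Bilu's theorem [11] states that algebraic numbers whose heights tend to $0$ and whose degrees tend to infinity have conjugates that equidistribute on the unit circle. Apply it to $x$, and note that $e^{i\phi}/(1+e^{i\phi})=\frac12+\frac i2\tan\frac\phi2$. □

The lower bounds in [1] use precisions with denominators at most $10^6$. Let $\mathcal L_n(Q)$ be the best guarantee of a mixture supported on rational precisions with denominators at most $Q$, with any number of atoms and any weights.

**Theorem 5.3** (the exact exponent). *Fix a sufficiently large $n$. For every $\varepsilon>0$ there is $c(n,\varepsilon)>0$ such that*

$$V_n-\mathcal L_n(Q)\ge c(n,\varepsilon)\,Q^{-4-\varepsilon}\qquad\text{for all }Q\ge2 .$$

*For infinitely many $Q$, an admissible two-point mixture with rational weights guarantees $V_n-O_n(Q^{-4})$.*

*Proof.* Let $\sigma$ be admissible. We may assume $G_n(\sigma)\ge V_n/2$. The constant rule $\frac12$ has regret at most $\frac14$ everywhere, and at most $V_n/4$ on $[\frac12,\pi_0]$ for some $\pi_0\in(\frac12,\pi_n^*)$. Testing $\sigma$ against this rule gives $\sigma([\pi_0,1])\ge V_n$.

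By Lemma 2.1 there is $\kappa>0$ such that $R_n(a^*,\pi)\le V_n-\kappa(\pi-\pi_n^*)^2$ on $[\pi_0,1]$. Averaging this margin, as in [1, Theorem 5.2], gives

$$V_n-G_n(\sigma)\ge\kappa V_n\min_{\pi\in\operatorname{supp}\sigma}(\pi-\pi_n^*)^2 .$$

By Theorem 5.1, $\pi_n^*$ is an algebraic irrational. Roth's theorem [12] then gives $|\pi_n^*-p/q|\ge c'q^{-2-\varepsilon/2}$ for all fractions $p/q$, with $c'=c'(n,\varepsilon)>0$. This proves the lower bound.

The guarantee of $(1-w)\delta_{1/2}+w\delta_\pi$ is smooth near its interior maximum $(\pi_n^*,w_n^*)$. So it falls short of $V_n$ by $O_n\big((\pi-\pi_n^*)^2+(w-w_n^*)^2\big)$. By Dirichlet's theorem, infinitely many fractions $p/Q$ lie within $Q^{-2}$ of $\pi_n^*$. Pair each with a rational weight within $Q^{-2}$ of $w_n^*$. □

## 6. What is not claimed

**The value for $n\ge4$.** Theorem 5.1 concerns the two equilibrium strategies. For large $n$ the value lies in $\mathbb Q(\pi_n^*,w_n^*)$, but it could lie in a small subfield. We do not prove that $V_n$ is irrational for any $n\ge4$.

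**Radicals for $n\ge4$.** Large degree limits the radical expressions that are possible, but it does not exclude all of them. Unsolvability is proved only at $n=3$.

**The threshold.** Lemma 2.1 uses compactness, and we give no numerical meaning to "sufficiently large". In particular, Sections 4 and 5 assert nothing about $n=4,\dots,8$.

**The true degree.** We do not claim that Theorem 5.1 is sharp. Its logarithms come only from (7). Lehmer's conjecture would give a linear lower bound over $\mathbb Q$.

## 7. Verification

The proofs have not been formalised. The only extended finite computation is in Theorem 3.1, and the following data allow it to be checked by hand.

Modulo $5$ and the octic factor,

$$u^{5^4}\equiv3u^6+3u^5+2u^3+4u+1,\qquad u^{5^8}\equiv u .$$

So the octic is squarefree, and the degrees of its irreducible factors all divide $8$ but do not all divide $4$. It is therefore irreducible.

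The sextic has no root in $\mathbb F_7$. Modulo $7$ and the sextic,

$$u^{7^2}\equiv5u^5+4u^4+4u^3+4u^2+3u+2,\qquad u^{7^3}\equiv5u^5+6u^4+4u^3+3u^2+3u+1,\qquad u^{7^6}\equiv u .$$

The last congruence leaves the factor patterns $2+2+2$, $3+3$ and $6$. The first two congruences exclude the first two patterns.

The coefficients of $\Psi(1+y)$, in increasing degree, are

$$32768,\ 311296,\ 1249280,\ 2817280,\ 3986368,\ 3720080,\ 2328248,\ 967848,\ 256452,\ 39249,\ 2646 .$$

As a control that no proof uses, the numerical value $\pi_3^*\approx0.899641450569$ in [1, Remark 4.3] gives $u\approx0.638853156$, which agrees with a root of $\Psi$.

## References

[1] Korea Superintelligence Labs, *Minimax regret against an adversarial experiment: certified values for three to eight binary signals and the two-point support of Nature's optimal mixture*, manuscript, 2026.

[2] Y.-K. Che, L. Li and T. Luo, *Learning against Nature: minimax regret and the price of robustness*, arXiv:2602.15246, 2026.

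[3] C. Bajaj, *The algebraic degree of geometric optimization problems*, Discrete Comput. Geom. **3** (1988), 177–191.

[4] E. Orzech and M. Rinard, *Nash equilibria with irradical probabilities*, arXiv:2507.09422, 2025.

[5] E. Orzech and M. Rinard, *Nash equilibria with derangement degree probabilities*, arXiv:2605.27257, 2026.

[6] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*, Cambridge University Press, 2006.

[7] A. Schinzel, *Primitive divisors of the expression $A^n-B^n$ in algebraic number fields*, J. Reine Angew. Math. **268/269** (1974), 27–33.

[8] H. W. Lenstra, Jr., *Finding small degree factors of lacunary polynomials*, in: Number Theory in Progress, Vol. 1, de Gruyter, 1999, 267–276.

[9] E. Dobrowolski, *On a question of Lehmer and the number of irreducible factors of a polynomial*, Acta Arith. **34** (1979), 391–401.

[10] F. Amoroso and U. Zannier, *A relative Dobrowolski lower bound over abelian extensions*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **29** (2000), 711–727.

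[11] Yu. Bilu, *Limit distribution of small points on algebraic tori*, Duke Math. J. **89** (1997), 465–476.

[12] K. F. Roth, *Rational approximations to algebraic numbers*, Mathematika **2** (1955), 1–20.
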